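\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Beta}{\boldsymbol{\eta}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem*{hyp}{Hypotheses}

\title{Optimal Plans Along Continuity Equations:\\ Sharp Time Regularity in the Cauchy-Lipschitz Framework}
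\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we study how fast the optimal plan for the cost $|x-y|^p$ moves when its two marginals are transported by Lipschitz velocity fields. For compactly supported marginals with bounded densities in $\R^d$, $d\geq2$, we prove that the critical H\"older exponent in time, for the $W_1$-distance between plans, is $p/2$ if $1<p\leq2$, $2/p$ if $2\leq p\leq 2d$, and $p/(p+d(p-2))$ if $2d\leq p<+\infty$. The estimate holds at the critical exponent, up to a logarithm when $d=2$ and $p>4$. Every larger exponent fails, even if one marginal is at rest and the other is translated at constant speed. We deduce that among all $p\in[1,+\infty)$, the value $p=2$ is the only one for which optimal plans between such marginals can always be realised by a measure on paths with finite mean variation. These paths must in general have jumps.
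\end{abstract}

{\footnotesize\textbf{MSC2020 Subject Classification:} 49Q22, 35Q49, 34A60, 49K40}

\section{Introduction}

Continuity equations describe the motion of large populations of agents, and optimal transport provides the distances in which two such populations are compared \cite{AGS,OTAM}. In mean-field control, the optimal plan matters as well as the distance, since it says which agent is assigned to which target. When agents and targets both move, the assignment has to be updated. It is then natural to ask how much updating is needed.

This question is raised by a lemma in the work of Bonnet and Frankowska \cite{BF} on differential inclusions in Wasserstein spaces, a theory which they extended in \cite{BWF}. Consider two solutions of
\begin{equation}
\label{eq:CE}
\partial_t\mu(t)+\Div\big(v(t)\mu(t)\big)=0,\qquad \partial_t\nu(t)+\Div\big(w(t)\nu(t)\big)=0 .
\end{equation}
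Each of them is represented by a \textit{superposition measure}, which is a probability measure on its characteristics. It is stated in \cite[Lemma 1]{BF} that these two measures admit a coupling whose marginal at every time $t$ is a $p$-optimal plan between $\mu(t)$ and $\nu(t)$. No agent would then ever have to change its target. This statement does not hold for $d\geq2$, as a rotation shows (Proposition \ref{prop:Jumps} below). The estimates for which it is used in \cite{BF} remain valid, see Remark \ref{rmk:BF}. The problem behind the lemma is left open, however. \textit{How regular in time is the optimal plan along \eqref{eq:CE}? Can it be maintained by reassignments of finite total length?}

The closest earlier results concern the quadratic cost. Loeper \cite{Loeper} studied the optimal map from the Lebesgue measure of a fixed domain to a bounded density moving with bounded velocity. By linearising the Monge-Amp\`ere equation, he showed that its time derivative is a finite measure, see also \cite{ACDF}. An argument of Ambrosio published by Gigli \cite{Gigli} gives $\tfrac12$-H\"older continuity in $L^2$ at times when the optimal map is Lipschitz, and this idea was extended to plans in \cite{LN}. Lipschitz estimates for regular densities are proven in \cite{CDK}, and moving discrete marginals are considered in \cite{Ford0}.

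A larger literature deals with arbitrary perturbations of the marginals. For the quadratic cost and the $L^2$-distance between maps, the exponent $1/6$ of \cite{DM} has been raised to $1/4$ for bounded source densities, see \cite{WW} and the work of M\'erigot quoted there. The sharp exponent $1/3$ with respect to $W_2$ is obtained in \cite{OAI} for uniform sources on convex bodies. Perturbations of both marginals are treated in \cite{Ford}, and H\"older estimates for power costs and log-concave sources in \cite{MT}. Such estimates apply along \eqref{eq:CE} under their respective assumptions, but they do not use the fact that the perturbation is a flow, and they give no bound on the length of the curve of plans.

\bigskip

In the present paper, we answer both questions for marginals with bounded densities. For $d\geq2$ and $p\in(1,+\infty)$, set
\begin{equation}
\label{eq:theta}
\theta=\theta(p,d):=\begin{cases}
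p/2 & \text{if } 1<p\leq 2,\\
2/p & \text{if } 2\leq p\leq 2d,\\
\dfrac{p}{p+d(p-2)} & \text{if } p\geq 2d.
\end{cases}
\end{equation}
Suppose that $v,w$ are bounded and Lipschitz in space uniformly in time, and that the initial data have compact supports and bounded densities. Theorem \ref{thm:Holder} states that the $p$-optimal plan $\gamma(t)$ between $\mu(t)$ and $\nu(t)$ satisfies
\[
W_1(\gamma(s),\gamma(t))\leq C|t-s|^{\theta},
\]
with an additional logarithm if $d=2$ and $p>4$. We need no lower bound on the densities, no condition on the shape of the supports and no regularity of the optimal map. For $p\leq2d$, the measure $\nu(0)$ need not have a density at all. Theorem \ref{thm:Sharp} shows that $\theta$ cannot be increased, already for $v=0$ and a constant field $w$. The critical exponent is thus independent of the dimension up to $p=2d$. Beyond that point it depends on $d$, and it tends to $1/(d+1)$ as $p\to+\infty$.

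Since $\theta=1$ only for $p=2$, these results single out the quadratic cost. By Theorem \ref{thm:Superposition}, for $p=2$ one can keep the superposition measure of $\mu(\cdot)$ and attach to each characteristic a path of targets with finite mean variation, so that the coupling is optimal at all times. For every other $p\in[1,+\infty)$ this may be impossible, even if both families of paths are chosen freely. For $p=2$ and two bounded densities, the positive result should be regarded as a version of Loeper's estimate. To our knowledge, neither the exponents \eqref{eq:theta} for $p\neq2$ nor this characterisation of the quadratic cost were known.

The mechanism can be described informally. When $p\neq2$, the Hessian of the cost depends on the length of the displacement, so that the plan is stiff in some regions and soft in others. A translation of $\nu$ makes the stiff regions act as pumps, which push mass around circuits through the soft ones. The plan changes a lot if these circuits are long and have no shortcuts. We build such circuits along arcs of dimension close to $d$, in the spirit of Whitney's function which is not constant on an arc of critical points \cite{Whitney}. For $p>2d$ the ambient space is too small to rule out shortcuts. This is the source of the third exponent, which we obtain by erasing loops in the orbits of a measure-preserving map.

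\bigskip

The article is organised in the following way. Section \ref{sec:Prelim} gathers the notation and the tools. The H\"older estimate and its sharpness are proven in Section \ref{sec:Main}, and applied to superposition measures in Section \ref{sec:Appli}. Two lemmas on optimal maps are proven in Appendix \ref{app}.

\section{Preliminaries}
\label{sec:Prelim}

Throughout the paper $d\geq2$, the vectors $e_1,\dots,e_d$ form the canonical basis of $\R^d$, and $B(x,r)$ and $B^\circ(x,r)$ denote closed and open balls. The letters $c,C$ stand for positive constants which may change from line to line, and $a\asymp b$ means that $cb\leq a\leq Cb$.

\subsection{Optimal transport with power costs}
\label{sub:OT}

We write $\Pc_c(\R^d)$ for the compactly supported probability measures, $\Gamma(\mu,\nu)$ for the transport plans between $\mu$ and $\nu$, and $\Gamma_o(\mu,\nu)$ for those which minimise the integral of $h(x-y)$, where
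\[
h(z):=|z|^p .
\]
The same letter is used for this function on $\R$. Plans are compared in the Wasserstein distance $W_1$ of $\R^{2d}$. Until the end of Section \ref{sec:Main} we assume that $p\in(1,+\infty)$, and we set
\[
q:=\min\{p,2\},\qquad \bar q:=\max\{p,2\}.
\]
Identity \eqref{eq:Cross} below is the starting point of the study of $h$-monotone maps in \cite{GM}.

\begin{lem}[Estimates on the cost]
\label{lem:Cost}
Say that a symmetric matrix $H$ has \textnormal{size} $\varrho>0$ if its eigenvalues lie in $[\kappa^{-1/2}\varrho^{p-2},\kappa^{1/2}\varrho^{p-2}]$. The following holds for some $\kappa=\kappa(p)\geq1$.
\begin{enumerate}
\item[\textnormal{(a)}] If $z\neq z'$, then $\nabla h(z)-\nabla h(z')=H(z-z')$ with $H$ of size $|z|+|z'|$.
\item[\textnormal{(b)}] If $x,z,y,y'$ are not all equal, there is $H$ of size $\diam\{x,z,y,y'\}$ such that
\begin{equation}
\label{eq:Cross}
h(x-y)+h(z-y')-h(z-y)-h(x-y')=\langle z-x,H(y-y')\rangle .
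\end{equation}
\item[\textnormal{(c)}] The remainder $\Rc(z,\xi):=h(z+\xi)-h(z)-\langle\nabla h(z),\xi\rangle$ satisfies $\Rc(z,\xi)\asymp(|z|+|\xi|)^{p-2}|\xi|^2$.
\end{enumerate}
\end{lem}

\begin{proof}
The eigenvalues of $\nabla^2h(z)$ are $p|z|^{p-2}$ and $p(p-1)|z|^{p-2}$. As $p-2>-1$, we have the standard estimate
\[
\int_0^1(r+|z+\alpha\xi|)^{p-2}\dd\alpha\asymp(r+|z|+|\xi|)^{p-2}\qquad(r\geq0).
\]
Averaging $\nabla^2h$ over $[z',z]$ gives (a). With $x_\alpha=x+\alpha(z-x)$, the left-hand side of \eqref{eq:Cross} is $\int_0^1\langle z-x,\nabla h(x_\alpha-y')-\nabla h(x_\alpha-y)\rangle\dd\alpha$. Hence (b) follows from (a) and the above estimate with $r=|y-y'|$. Finally, (a) gives $\Rc(z,\xi)\asymp|\xi|^2\int_0^1\alpha(|z|+\alpha|\xi|)^{p-2}\dd\alpha$, and the integrand increases with $\alpha$. This yields (c).
\end{proof}

Let $K:=B(0,R)$ with $R\geq1$, and let $\mu,\nu\in\Pc(K)$ with $\mu\ll\Lc^d$. By Kantorovich duality (see \cite[Chapter 1]{OTAM}), there exists $\psi\in C^0(\supp\nu)$ such that, with
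\[
\varphi(x):=\min_{y\in\supp\nu}\big[h(x-y)-\psi(y)\big],\qquad G(x,y):=h(x-y)-\varphi(x)-\psi(y),
\]
the \textit{gap function} $G$ is non-negative on $\R^d\times\supp\nu$ and vanishes on the support of every optimal plan. The function $\varphi$ is locally Lipschitz, hence differentiable on a Borel set $E\subset\R^d$ of full measure. Since $\nabla h$ is injective, $G(x,\cdot)$ has a single zero $T(x)$ for each $x\in E$. The optimal plan is therefore unique and equal to $(\Id,T)_\#\mu$. Note that $T$ is defined almost everywhere in $\R^d$, and not only on $\supp\mu$. Its \textit{oscillation} at scale $r>0$ is the lower semicontinuous function
\[
\omega_r(x):=\diam T\big(E\cap B^\circ(x,r)\big).
\]

The next two lemmas are proven in Appendix \ref{app}. Integrated oscillation bounds were introduced in stability questions in \cite{CDM}. For coercivity estimates of the duality gap, we refer to \cite{Gigli,LN,Ford,WW}.

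\begin{lem}[Mean oscillation]
\label{lem:Osc}
There is $C=C(p,d,R)$ such that $\int_K\omega_r(x)\dd x\leq Cr$ for all $r>0$.
\end{lem}

\begin{lem}[Coercivity of the gap]
\label{lem:Coercive}
There are $c,C>0$ depending only on $p$ such that, for all $x\in E$, $y\in\supp\nu$ and $r>0$,
\begin{equation}
\label{eq:Coercive}
G(x,y)\geq c\,r\big(r+|x-y|+|x-T(x)|\big)^{p-2}\Big(|y-T(x)|-C\omega_{2r}(x)\Big)_+ .
\end{equation}
\end{lem}

If $\nu\ll\Lc^d$ as well, the two variables play symmetric roles. Indeed, every $y\in\supp\nu$ is the second component of a point in the support of the optimal plan, so the formula $\min_{x\in\supp\mu}[h(x-y)-\varphi(x)]$ extends $\psi$ to $\R^d$. Both lemmas then apply, with the same function $G$, to the optimal map $T^*$ from $\nu$ to $\mu$ and to its oscillation $\omega^*_r$. Moreover $T\circ T^*=\Id$ holds $\nu$-almost everywhere.

We shall also use the fact that a plan between compactly supported measures which is optimal for a continuous cost has a cyclically monotone support \cite[Theorem 1.38]{OTAM}.

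\subsection{Continuity equations in the Cauchy-Lipschitz framework}

We normalise the time horizon to $1$, and work under the assumptions used in \cite[Section 2.2]{BF}.

\begin{hyp}[\textbf{CL}]
The initial data $\mu^0,\nu^0$ belong to $\Pc_c(\R^d)$, and $v,w:[0,1]\times\R^d\to\R^d$ are Carath\'eodory vector fields with the following properties.
\begin{enumerate}
\item[$(i)$] For some $m\in L^1([0,1])$, one has $|v(t,x)|+|w(t,x)|\leq m(t)(1+|x|)$.
\item[$(ii)$] For each closed ball $K$, the fields $v(t,\cdot)$ and $w(t,\cdot)$ are $l_K(t)$-Lipschitz on $K$, with $l_K\in L^1([0,1])$.
\end{enumerate}
\end{hyp}

Let $\Phi_{s,t}$ and $\Psi_{s,t}$ be the flows of $v$ and $w$ from time $s$ to time $t$. They are homeomorphisms of $\R^d$, and we write $\Phi_t:=\Phi_{0,t}$ and $\Psi_t:=\Psi_{0,t}$. The solutions of \eqref{eq:CE} are $\mu(t)=(\Phi_t)_\#\mu^0$ and $\nu(t)=(\Psi_t)_\#\nu^0$. They are supported in a fixed ball $K=B(0,R)$, and all the characteristics which meet $K$ stay in a larger ball $K'$. Setting
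\[
\Lambda(s,t):=\int_s^t\big(m(\tau)+l_{K'}(\tau)\big)\dd\tau ,
\]
we get from Gr\"onwall's lemma that
\begin{equation}
\label{eq:Flow}
\|\Phi_{s,t}-\Id\|_{C^0(K)}+\|\Psi_{s,t}-\Id\|_{C^0(K)}+\Lip(\Psi_{s,t}-\Id\,;K)\leq C\Lambda(s,t).
\end{equation}
The same lemma shows that $\mu^0\leq M\Lc^d$ implies $\mu(t)\leq Me^{d\Lambda(0,1)}\Lc^d$, and likewise for $\nu(\cdot)$.

\section{Time Regularity of Optimal Plans}
\label{sec:Main}

In this section $\mu^0$ has a bounded density. There is then a unique $p$-optimal plan between $\mu(t)$ and $\nu(t)$, which we denote by $\gamma(t)=(\Id,T_t)_\#\mu(t)$. We set $\mathfrak L(\eps):=1+|\log\eps|$ if $d=2$ and $p>4$, and $\mathfrak L(\eps):=1$ in all the other cases.

\subsection{The H\"older estimate}

\begin{thm}[H\"older regularity]
\label{thm:Holder}
Let $p\in(1,+\infty)$ and assume \textnormal{\textbf{(CL)}}. Suppose that $\mu^0\leq M\Lc^d$ and, if $p>2d$, that $\nu^0\leq M\Lc^d$ as well. Then for all $0\leq s\leq t\leq1$,
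\begin{equation}
\label{eq:Holder}
W_1(\gamma(s),\gamma(t))+\|T_t\circ\Phi_t-T_s\circ\Phi_s\|_{L^1(\mu^0)}\leq C\,\Lambda(s,t)^\theta\,\mathfrak L(\Lambda(s,t)),
\end{equation}
where $\theta$ is given by \eqref{eq:theta} and $C$ depends only on $p,d,R,M$ and $\Lambda(0,1)$. The right-hand side is understood to vanish when $\Lambda(s,t)=0$.
\end{thm}

Pulling back by the flows turns the motion of the marginals into a perturbation of the cost. The theorem will thus follow from a static statement.

\begin{prop}[Stability under deformations]
\label{prop:Static}
Let $\mu,\nu\in\Pc(K)$ with $\mu\leq M\Lc^d$, and let $T$ be the $p$-optimal map between them. Let $\eps\in(0,1]$ and $\Phi,\Psi\in C^0(K,\R^d)$ be such that
\[
\|\Phi-\Id\|_{C^0(K)}+\|\Psi-\Id\|_{C^0(K)}+\Lip(\Psi-\Id\,;K)\leq\eps .
\]
Suppose that $(\Id,S)_\#\mu$ is optimal in $\Gamma(\mu,\nu)$ for the cost $\tilde c(x,y):=h(\Phi(x)-\Psi(y))$. Then, with $C=C(p,d,R,M)$,
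\begin{equation}
\label{eq:Static1}
\|S-T\|_{L^1(\mu)}\leq C\eps^{q/\bar q}.
\end{equation}
If in addition $p>2d$ and $\nu\leq M\Lc^d$, then
\begin{equation}
\label{eq:Static2}
\|S-T\|_{L^1(\mu)}\leq C\eps^\theta\mathfrak L(\eps).
\end{equation}
\end{prop}

The proof has four steps. In Step 1 we absorb most of the perturbation into the gap function, and in Step 2 we integrate the resulting inequality to get \eqref{eq:Static1}. Step 3 bounds the gap accumulated by an orbit of $T^*\circ S$ between two visits to the same place. Step 4 combines this bound with a counting argument to get \eqref{eq:Static2}.

\begin{proof}
\textbf{Step 1: A pointwise inequality.} For $x\in E\cap K$ and $y\in\supp\nu$, define
\[
A(x,y):=\tilde c(x,y)-\tilde c(x,T(x))-\psi(y)+\psi(T(x)).
\]
Write $y':=T(x)$, $D:=|x-y|+|x-y'|$ and $\mathsf w_r:=r(r+D)^{p-2}$. Note that $\mathsf w_r$ increases with $r$, and that $\mathsf w_r\geq(r/\eps)^{q-1}\mathsf w_\eps$ for $r\geq\eps$.

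Let $z:=\Phi(x)-\Psi(y')+y'$. Then $|z-x|\leq\eps$, and $\Phi(x)-\Psi(y)=z-y+\xi$ with $|\xi|\leq\eps|y-y'|$. Since $G(x,y')=0$, we have
\[
A(x,y)-G(x,y)=\big[h(z-y+\xi)-h(z-y)\big]-\big[h(x-y)+h(z-y')-h(z-y)-h(x-y')\big].
\]
The first bracket is at most $C(\eps+D)^{p-1}\eps|y-y'|$ in absolute value, and the second one is estimated by \eqref{eq:Cross}. As $D\leq4R$, we obtain
\[
|A(x,y)-G(x,y)|\leq C_1\mathsf w_\eps|y-y'| .
\]
We now apply \eqref{eq:Coercive} with $r=L\eps/2$. If the constant $L\geq2$ is large enough, this gives
\[
\tfrac12G(x,y)\geq C_1\mathsf w_\eps\big(|y-y'|-C\omega_{L\eps}(x)\big).
\]
Combining the last two inequalities yields
\begin{equation}
\label{eq:Pointwise}
A(x,y)\geq\tfrac12G(x,y)-C\eps(\eps+D)^{p-2}\omega_{L\eps}(x).
\end{equation}

\medskip\noindent\textbf{Step 2: Proof of \eqref{eq:Static1}.} Since $S_\#\mu=T_\#\mu$, the optimality of $S$ gives $\int A(x,S(x))\dd\mu\leq0$. Moreover $\mathsf w_\eps\leq C\eps^{q-1}$. Hence \eqref{eq:Pointwise} and Lemma \ref{lem:Osc} imply
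\[
\int G(x,S(x))\dd\mu(x)\leq C\eps^q .
\]
For $r\in(0,1]$ we have $\mathsf w_r\geq cr^{\bar q-1}$, so Lemmas \ref{lem:Osc} and \ref{lem:Coercive} give $\|S-T\|_{L^1(\mu)}\leq Cr+Cr^{1-\bar q}\eps^q$. It remains to take $r=\eps^{q/\bar q}$.

\medskip\noindent\textbf{Step 3: Returns of an orbit.} From now on $p>2d$ and $\nu\leq M\Lc^d$. The map $T^*\circ S$ preserves $\mu$. Given $x_0$, set $x_k:=(T^*\circ S)^k(x_0)$ and $y_k:=T(x_k)$. For $\mu$-almost every $x_0$ and all $k\geq0$, these points are well defined, we have
\[
y_{k+1}=S(x_k),\qquad x_{k+1}=T^*(y_{k+1}),
\]
and $(x_k,y_{k+1})$ lies in the support of $(\Id,S)_\#\mu$. We fix such a point $x_0$ and introduce
\begin{gather*}
d_k:=|x_k-y_k|,\qquad d_k':=|x_k-y_{k+1}|,\qquad D_k:=\max\{d_k,d_k',d_{k+1}\},\\
G_k:=G(x_k,y_{k+1}),\qquad o_k:=\omega_{L\eps}(x_k)+\omega^*_{L\eps}(y_{k+1}).
\end{gather*}
Lemma \ref{lem:Coercive}, applied to $T$ and to $T^*$, shows that for every $r>0$
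\begin{equation}
\label{eq:TwoSided}
\begin{aligned}
G_k&\geq c\,r(r+d_k+d_k')^{p-2}\big(|y_{k+1}-y_k|-C\omega_{2r}(x_k)\big)_+,\\
G_k&\geq c\,r(r+d_k'+d_{k+1})^{p-2}\big(|x_{k+1}-x_k|-C\omega^*_{2r}(y_{k+1})\big)_+ .
\end{aligned}
\end{equation}
We claim that whenever $i\leq j$ and $\varrho\geq\eps$ satisfy $D_i,D_j\leq\varrho$ and $|x_i-x_j|\leq\sqrt d\,\varrho$, it holds
\begin{equation}
\label{eq:Return}
\sum_{k=i}^jG_k\leq C\varrho^p+C\eps\Big(\sum_{k=i}^jo_k\Big)^{p-1}.
\end{equation}

The function $A$ differs from $\tilde c$ by a function of $x$ plus a function of $y$, and $A(x_k,y_k)=0$. The cyclical monotonicity of the pairs $(x_k,y_{k+1})$, $i\leq k\leq j$, therefore gives
\[
\sum_{k=i}^jA(x_k,y_{k+1})\leq A(x_i,y_{j+1})\leq\tilde c(x_i,y_{j+1})+\psi(y_i)-\psi(y_{j+1}).
\]
From $G(x_{j+1},y_i)\geq0=G(x_{j+1},y_{j+1})$ we get $\psi(y_i)-\psi(y_{j+1})\leq h(x_{j+1}-y_i)$. The points $x_i,y_i,x_{j+1},y_{j+1}$ are within distance $C\varrho$ of each other, so that
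\begin{equation}
\label{eq:SumA}
\sum_{k=i}^jA(x_k,y_{k+1})\leq C\varrho^p .
\end{equation}

To bound this sum from below, set $V_k:=|d_k^{\,p-1}-(d_k')^{p-1}|+|(d_k')^{p-1}-d_{k+1}^{\,p-1}|$. We have $|d_k-d_k'|\leq|y_{k+1}-y_k|$ and $|d_k'-d_{k+1}|\leq|x_{k+1}-x_k|$. Thus \eqref{eq:TwoSided} with $r=\eps$ gives $G_k\geq c\eps V_k-C\eps(\eps+D_k)^{p-2}o_k$, and \eqref{eq:Pointwise} yields
\[
A(x_k,y_{k+1})\geq\tfrac14G_k+c\eps V_k-C\eps(\eps+D_k)^{p-2}o_k .
\]
Let $\bar D:=\max_{i\leq k\leq j}D_k$ and $O:=\sum_{k=i}^jo_k$. By the triangle inequality, $\sum_{k=i}^jV_k\geq\bar D^{p-1}-\varrho^{p-1}$. Summing over $k$ and using \eqref{eq:SumA}, we find
\[
\tfrac14\sum_{k=i}^jG_k\leq C\varrho^p+\eps\Big(C(\eps+\bar D)^{p-2}O-c\bar D^{p-1}\Big).
\]
By Young's inequality, the last bracket is at most $C\eps^{p-1}+CO^{p-1}$. This proves \eqref{eq:Return}.

\medskip\noindent\textbf{Step 4: Loop erasure and proof of \eqref{eq:Static2}.} Set $r:=\eps^\theta\geq\eps$ and $\delta:=\eps r^{-d}$. The value of $\theta$ in \eqref{eq:theta} is the one for which
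\begin{equation}
\label{eq:Balance}
\eps\delta^{p-1}=r^{p-d}.
\end{equation}
The \textit{level} of an index $k$ is the smallest $\varrho\in\{r,2r,4r,\dots\}$ such that $D_k\leq\varrho$. It satisfies $\varrho\leq2(r+D_k)$ and $\varrho\leq4R$. We call \textit{block} a finite interval of indices $J$ with $\sum_{k\in J}o_k\leq\delta$.

Fix a block $J$ and a level $\varrho$, and partition $\R^d$ into cubes of side $\varrho$. Let $i$ be the first index of level $\varrho$ in $J$. Let $j$ be the last index of level $\varrho$ in $J$ such that $x_j$ is in the same cube as $x_i$. Repeat the procedure with the indices larger than $j$. This covers the indices of level $\varrho$ in $J$ by disjoint intervals, which correspond to distinct cubes meeting $K$. There are at most $C\varrho^{-d}$ of them, and \eqref{eq:Return} applies to each. By \eqref{eq:Balance},
\begin{equation}
\label{eq:Level}
\sum_{k\in J\text{ of level }\varrho}G_k\leq C\varrho^{p-d}+C\eps\delta^{p-1}\leq C\varrho^{p-d}.
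\end{equation}

Next, we check that every index $k$ of level $\varrho$ satisfies
\begin{equation}
\label{eq:mk}
m_k:=\Big(|y_{k+1}-y_k|-C\omega_{2r}(x_k)-C\omega^*_{2r}(y_{k+1})\Big)_+\leq\frac{C\,G_k}{r\varrho^{p-2}} .
\end{equation}
If $d_{k+1}\leq d_k+2d_k'$, then $D_k\leq2(d_k+d_k')$ and the first line of \eqref{eq:TwoSided} applies. Otherwise $D_k=d_{k+1}$ and
\[
|x_{k+1}-x_k|\geq d_{k+1}-d_k'\geq d_k+d_k'\geq|y_{k+1}-y_k|,
\]
so the second line applies. Summing \eqref{eq:mk} with the help of \eqref{eq:Level}, we obtain for every block
\[
\sum_{k\in J}m_k\leq\frac Cr\sum_\varrho\varrho^{2-d}\leq Cr^{1-d}\mathfrak L(\eps).
\]

Finally, cut $\{0,\dots,N-1\}$ into consecutive groups, closing a group as soon as its sum of the numbers $o_k$ exceeds $\delta$. There are at most $1+\delta^{-1}\sum_{k<N}o_k$ groups. Each of them consists of a block and at most one more index, for which $m_k\leq2R$. Hence
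\[
\sum_{k<N}m_k\leq Cr^{1-d}\mathfrak L(\eps)\Big(1+\delta^{-1}\sum_{k<N}o_k\Big).
\]
We integrate in $x_0$, use the invariance of $\mu$, divide by $N$ and let $N\to+\infty$. Since $\int o_0\dd\mu\leq C\eps$ by Lemma \ref{lem:Osc}, we get
\[
\int m_0\dd\mu\leq Cr^{1-d}\mathfrak L(\eps)\,\eps/\delta=Cr\mathfrak L(\eps).
\]
As $y_1-y_0=S(x_0)-T(x_0)$, one more application of Lemma \ref{lem:Osc} gives \eqref{eq:Static2}.
\end{proof}

\begin{proof}[Proof (of Theorem \ref{thm:Holder})]
Let $\eps$ be the right-hand side of \eqref{eq:Flow}. The left-hand side of \eqref{eq:Holder} is bounded and vanishes if $\eps=0$, so we may assume that $\eps\in(0,1]$. The map $\Phi_{s,t}\times\Psi_{s,t}$ induces a bijection from $\Gamma(\mu(s),\nu(s))$ onto $\Gamma(\mu(t),\nu(t))$. Hence Proposition \ref{prop:Static} applies to $\mu(s),\nu(s)$ and $S:=\Psi_{s,t}^{-1}\circ T_t\circ\Phi_{s,t}$. Moreover
\[
\|T_t\circ\Phi_t-T_s\circ\Phi_s\|_{L^1(\mu^0)}=\|\Psi_{s,t}\circ S-T_s\|_{L^1(\mu(s))}\leq\eps+\|S-T_s\|_{L^1(\mu(s))}.
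\]
Since $q/\bar q=\theta$ when $p\leq2d$, this bounds the second term of \eqref{eq:Holder}. The first term exceeds the second one by at most $\eps$, because $\gamma(t)=(\Phi_t,T_t\circ\Phi_t)_\#\mu^0$.
\end{proof}

\subsection{Sharpness of the exponent}

\begin{thm}[Sharpness under translations]
\label{thm:Sharp}
For every $d\geq2$ and $p\in(1,+\infty)$, there exist $\mu^0,\nu^0\in\Pc_c(\R^d)$ with bounded densities such that, for the fields $v\equiv0$ and $w\equiv e_1$,
\[
\limsup_{t\to0^+}\frac{W_1(\gamma(0),\gamma(t))}{t^\alpha}=+\infty\qquad\text{for every }\alpha>\theta(p,d).
\]
\end{thm}

We first treat one translation at a time. The measures obtained in this way will then be put side by side.

\begin{prop}[Construction at one scale]
\label{prop:Block}
Let $p\neq2$, $\alpha\in(\theta,1)$ and $B\subset\R^d$ be a ball. For every sufficiently small $\eps>0$, there exist measures $\mu,\nu\leq\Lc^d$ of equal mass, supported in $B$, such that
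\[
\int\dist\big((x,y),\supp\gamma_0\big)\dd\gamma_\eps(x,y)\geq\eps^\alpha .
\]
Here $\gamma_u$ denotes the $p$-optimal plan between $\mu$ and the translate of $\nu$ by $ue_1$.
\end{prop}

The construction uses a theorem of Assouad \cite[Proposition 4.4]{Assouad}: \textit{for each $\sigma\in(1,d)$, there exists an arc $\Cc:[0,1]\to\R^d$ such that}
\begin{equation}
\label{eq:Assouad}
|\Cc(t)-\Cc(t')|^\sigma\asymp|t-t'|\qquad\textit{for all }t,t'\in[0,1].
\end{equation}
In Step 1 we choose a one-dimensional profile and the parameters. In Step 2 we define $\mu$ as the occupation measure of a family of loops, each of which crosses one of $n$ gates and comes back along $\Cc$. Step 3 shows that any gain in cost requires a large rearrangement, and Step 4 shows that a gain is obtained by sliding the mass along the loops.

\begin{proof}[Proof (of Proposition \ref{prop:Block})]
The constants below do not depend on $\eps$. It is enough to find measures with uniformly bounded supports and densities for which the integral is at least $c\eps^{\alpha'}$, for some $\alpha'<\alpha$. Indeed, a fixed translation and dilation of $\R^d$, and a fixed factor in front of the measures, only affect the constants.

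\medskip\noindent\textbf{Step 1: Profile and parameters.} Let $\beta_0:=0$ if $p>2$ and $\beta_0:=1$ if $p<2$. Fix $g\in C_c^\infty(\R)$ with $|g'|\leq\tfrac12$, equal to $-1$ on some interval, and such that
\[
\int_\R\big[h'(\beta_0+g(\xi))-h'(\beta_0)\big]\dd\xi=0 .
\]
One can take the sum of a negative and a positive bump with disjoint supports, and adjust the lengths of their plateaus. Define
\[
F(u):=\int_\R\big[h(\beta_0+u+g(\xi))-h(\beta_0+u)\big]\dd\xi .
\]
Then $F'(0)=0$. Hence if $I$ is a bounded interval containing $\supp g$, we have
\[
F'(u)=\int_I\big[h'(\beta_0+g+u)-h'(\beta_0+g)\big]\dd\xi-|I|\,\big[h'(\beta_0+u)-h'(\beta_0)\big].
\]
For $p>2$ and small $u>0$, the integral is of order $u$ and the last term is $O(u^{p-1})$. For $p<2$, the integrand lies between $0$ and $Cu^{p-1}$ and equals $pu^{p-1}$ where $g=-1$, while the last term is $O(u)$. In both cases
\begin{equation}
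\label{eq:Fprime}
F'(u)\asymp u^{q-1}\qquad\text{for small }u>0 .
\end{equation}

Let $a:=(1-d\theta)_+$ and $b_*:=(1-a-\theta)/(d-1)$. If $p\leq2d$, then $a=0$ and $1/d\leq\theta<1$. If $p>2d$, then $b_*=\theta>1/(d+1)$. In both cases $0\leq a<b_*\leq\theta<1$, and \eqref{eq:theta} gives $q+a(p-q)=\bar q\theta$. Therefore the number
\[
\upsilon:=q-1+a(p+1-q)=(\bar q-1)\theta-(d-1)b_*
\]
is positive and not smaller than $(\bar q-d)b_*$. We can thus fix $b\in(a,b_*)$ close to $b_*$, and then $\sigma\in(1,d)$ close to $d$, so that
\[
\upsilon>(\bar q-\sigma)_+\,b\qquad\text{and}\qquad\alpha':=1-a-(\sigma-1)b<\alpha .
\]
We now set
\[
n:=\lceil\eps^{-a}\rceil,\quad\delta:=\frac1{8n},\quad\lambda:=c_0\delta,\quad\eta:=\eps^b,\quad\Delta:=n\eps\eta^{1-d},\quad U_u:=\lambda^pF'(u/\lambda),
\]
where $c_0>0$ is a small constant depending only on $p$ and $g$. As $\eps\to0$, we have $\eps=o(\lambda)$ and $\eta=o(\delta)$. Moreover $U_0=0$, and $U_\eps\asymp\eps^\upsilon$ by \eqref{eq:Fprime}. Our choices then give
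\begin{equation}
\label{eq:Param}
U_\eps=o\big(\eta^{(\bar q-\sigma)_+}\big),\qquad\Delta^{\bar q}=o(\eps^{\bar q\theta}),\qquad n\eps U_\eps\asymp\eps^{\bar q\theta},\qquad n\eps\eta^{1-\sigma}\asymp\eps^{\alpha'} .
\end{equation}

\medskip\noindent\textbf{Step 2: The measures.} Let $P_-:=-10e_1-e_2$ and $P_+:=-10e_1+2e_2$. These points lie on the hyperplanes $\Pi_-:=\{x_2=-1\}$ and $\Pi_+:=\{x_2=2\}$. Take an arc satisfying \eqref{eq:Assouad}, keep its part between two points which realise its diameter, reparametrise it affinely and apply a similarity. We get an arc $\Cc$ from $P_-$ to $P_+$ which satisfies \eqref{eq:Assouad} and lies in $B(P_-,3)\cap B(P_+,3)$. In particular, it meets $\Pi_\pm$ only at $P_\pm$.

Let $\Cc_\eta$ be the polygonal line with vertices $\Cc(k/N)$, $0\leq k\leq N:=\lceil\eta^{-\sigma}\rceil$. Its edges have length at most $C\eta$ and its vertices are $c\eta$-separated. Hence its length inside any ball of radius $\eta$ is at most $C\eta$.

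For $1\leq i\leq n$, set $\ell_i:=(8i-4)\delta$. Given $\zeta=(\zeta_2,\zeta'')\in[0,1]\times[0,1]^{d-2}$, consider the closed polygon which visits in turn
\[
P_-,\quad(\ell_i-2\delta,-1,\zeta''),\quad(\ell_i-2\delta,\zeta),\quad(\ell_i+2\delta,\zeta),\quad(\ell_i+2\delta,2,\zeta''),\quad P_+,
\]
and returns to $P_-$ along $\Cc_\eta$. Its third edge, which is parallel to $e_1$, is called the \textit{slow edge}. Let $X_{i,\zeta}:\R\to\R^d$ be the periodic parametrisation starting from $P_-$ which has speed $1$ on the slow edge and speed $\Delta/\eps=n\eta^{1-d}\geq1$ elsewhere. Denoting its period by $t_{i,\zeta}$, we define $\mu$ by
\begin{equation}
\label{eq:mu}
\int\phi\dd\mu:=\sum_{i=1}^n\int_{[0,1]^{d-1}}\frac1{|B(0,\eta)|}\int_{B(0,\eta)}\int_0^{t_{i,\zeta}}\phi\big(X_{i,\zeta}(t)+\xi\big)\dd t\dd\xi\dd\zeta .
\end{equation}
The slow edges sweep disjoint boxes, and contribute at most $1$ to the density of $\mu$. The other edges contribute at most $Cn\,(\eps/\Delta)\,\eta^{1-d}=C$. Hence the density, the mass and the support $\Sigma:=\supp\mu$ are bounded uniformly in $\eps$.

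The $i$-th \textit{gate} and its \textit{core} are the sets
\[
\Gc_i:=\big\{x\in\Sigma~\text{s.t.}~|x_1-\ell_i|\leq\delta,\ -\tfrac12\leq x_2\leq\tfrac32\big\},\qquad\Gc_i':=\big\{x\in\Gc_i~\text{s.t.}~|x_1-\ell_i|\leq\tfrac\delta2\big\}.
\]
Since $\eta=o(\delta)$, only the translates of slow edges with index $i$ enter $\Gc_i$. It follows that every point of $\Sigma$ within distance $\delta/2$ of $\Gc_i'$ belongs to $\Gc_i$. It also follows that the image of $\mu|_{\Gc_i}$ under $x\mapsto x_1$ is the Lebesgue measure on $[\ell_i-\delta,\ell_i+\delta]$.

We next build a function $\tau:\Sigma\setminus\bigcup_i\Gc_i'\to[0,1]$ which equals $0$ on the left part of each $\Gc_i\setminus\Gc_i'$, equals $1$ on its right part, and satisfies
\begin{equation}
\label{eq:tau}
|\tau(x)-\tau(z)|\leq C\big(\eta+|x-z|\big)^{\sigma-1}|x-z|\qquad\text{whenever }|x-z|\leq\delta/2 .
\end{equation}
On $Z:=\Pi_-\cup\Cc([0,1])\cup\Pi_+$, let $\bar\tau$ be $0$ on $\Pi_-$, $1$ on $\Pi_+$, and $\min\{1,(3t-1)_+\}$ at $\Cc(t)$. This function is constant on the part of $Z$ within a fixed distance of each hyperplane. Thus \eqref{eq:Assouad} gives $|\bar\tau(x)-\bar\tau(z)|\leq C|x-z|^\sigma$ on $Z$. Compose $\bar\tau$ with a Borel nearest-point projection onto $Z$, and mollify at scale $\eta$. On any $O(\eta)$-neighbourhood of $Z$, the resulting function $\tau_0$ has gradient $O(\eta^{\sigma-1})$ and increments at most $C(\eta+|x-z|)^\sigma$. It therefore satisfies \eqref{eq:tau} on such a neighbourhood $\Sigma_0$, which we choose to contain the $\eta$-neighbourhood of $\Pi_-\cup\Cc_\eta\cup\Pi_+$. It also equals $0$ near $\Pi_-$ and $1$ near $\Pi_+$.

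Let $\Sigma_-$ be the closed $\eta$-neighbourhood of all the second edges and of the boxes $[\ell_i-2\delta,\ell_i-\tfrac\delta2]\times[0,1]^{d-1}$. Define $\Sigma_+$ in the same way from the fourth edges and the boxes $[\ell_i+\tfrac\delta2,\ell_i+2\delta]\times[0,1]^{d-1}$. The sets $\Sigma_0,\Sigma_-,\Sigma_+$ cover $\Sigma\setminus\bigcup_i\Gc_i'$, and $\dist(\Sigma_-,\Sigma_+)>\delta/2$. A point of $\Sigma_0$ within distance $\delta/2$ of $\Sigma_\pm$ is within distance $O(\eta)$ of $\Pi_\pm$. We may thus set $\tau:=\tau_0$ on $\Sigma_0$, $\tau:=0$ on $\Sigma_-$ and $\tau:=1$ on $\Sigma_+$, and \eqref{eq:tau} holds.

Finally, let $g_\lambda:=\lambda g(\cdot/\lambda)$. For small $c_0$, we have $\supp g_\lambda\subset[-\tfrac\delta2,\tfrac\delta2]$ and $|g_\lambda|\leq\delta/8$. Define $\mathbf g(x):=g_\lambda(x_1-\ell_i)$ on $\Gc_i$ and $\mathbf g:=0$ on the rest of $\Sigma$. Considering separately the pairs of points at distance smaller and larger than $\delta/2$, we see that $\mathbf g$ is $\tfrac12$-Lipschitz on $\Sigma$. For $u\in\{0,\eps\}$, set
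\[
\beta_u:=\lambda\beta_0+u,\qquad S_u(x):=x+\big(\beta_u+\mathbf g(x)\big)e_1,\qquad\nu:=(S_0)_\#\mu .
\]
Then $|S_u(x)-S_u(z)|\geq\tfrac12|x-z|$, so the density of $\nu$ is uniformly bounded. The translate of $\nu$ by $ue_1$ is $(S_u)_\#\mu$, and every plan between $\mu$ and this translate can be written as $(\Id\times S_u)_\#\pi$ with $\pi\in\Gamma(\mu,\mu)$.

\medskip\noindent\textbf{Step 3: An approximate Kantorovich potential.} Define $Q_u:=U_u\tau$ outside the cores, and
\[
Q_u(x):=\int_{-\infty}^{x_1-\ell_i}\big[h'(\beta_u+g_\lambda(\xi))-h'(\beta_u)\big]\dd\xi\qquad\text{for }x\in\Gc_i .
\]
The two definitions agree on $\Gc_i\setminus\Gc_i'$, because the integral over $\R$ equals $U_u$. Set $f_u(x):=h'(\beta_u)x_1+Q_u(x)$ and
\[
\Dc_u(x,z):=h(S_u(z)-x)-h(S_u(z)-z)+f_u(x)-f_u(z).
\]
For $\pi\in\Gamma(\mu,\mu)$, the integral $\int\Dc_u\dd\pi$ is the cost of $(\Id\times S_u)_\#\pi$ minus the cost of the map $S_u$. We claim that
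\begin{equation}
\label{eq:Dual}
\Dc_u(x,z)\geq-CU_u\eta^{\sigma-1}|x-z|\qquad\text{for all }x,z\in\Sigma .
\end{equation}

\textit{Case 1: $x$ and $z$ lie in the same gate $\Gc_i$.} The function $S(\xi):=\xi+\beta_u+g_\lambda(\xi-\ell_i)$ is increasing, and $h(S_u(z)-x)\geq h(S(z_1)-x_1)$. Hence
\[
\Dc_u(x,z)\geq\int_{x_1}^{z_1}\big[h'(S(z_1)-\xi)-h'(S(\xi)-\xi)\big]\dd\xi\geq0 .
\]

\textit{Case 2: $|x-z|\geq\delta/2$.} With a constant $C$ depending only on $p$ and $g$, we have $|\beta_u|+|\mathbf g|\leq C\lambda$ and $|Q_u|\leq C\lambda^p$. Thus
\[
\Dc_u(x,z)\geq(|x-z|-C\lambda)_+^p-C\lambda^p-C\lambda^{p-1}|x-z| .
\]
Since $\lambda\leq2c_0|x-z|$, this is non-negative when $c_0$ is small. The value of $c_0$ is now fixed.

\textit{Case 3: all the other pairs.} Here $|x-z|<\delta/2$ and neither point lies in a core. By Lemma \ref{lem:Cost}-(c) and \eqref{eq:tau},
\[
\Dc_u(x,z)=\Rc(\beta_ue_1,z-x)+U_u\big(\tau(x)-\tau(z)\big)\geq c|x-z|^{\bar q}-CU_u\big(\eta+|x-z|\big)^{\sigma-1}|x-z| .
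\]
This gives \eqref{eq:Dual} if $|x-z|\leq\eta$. If $|x-z|>\eta$, the right-hand side is non-negative by the first relation in \eqref{eq:Param}. The claim is proven.

Since $U_0=0$, it follows in particular that $\gamma_0=(\Id,S_0)_\#\mu$.

\medskip\noindent\textbf{Step 4: A competitor.} Let $\bar\pi$ be the image of the measure on the parameters $(i,\zeta,\xi,t)$ in \eqref{eq:mu} under the map
\[
(i,\zeta,\xi,t)\mapsto(x,z):=\big(X_{i,\zeta}(t+\eps)+\xi,\ X_{i,\zeta}(t)+\xi\big).
\]
By periodicity, $\bar\pi\in\Gamma(\mu,\mu)$. For these pairs $|x-z|\leq\Delta$, and $x=z+\eps e_1$ whenever $z$ lies in a core. Consequently
\begin{align*}
h(S_\eps(z)-x)-h(S_\eps(z)-z)={}&\big[h(\beta_\eps e_1+z-x)-h(\beta_\eps e_1)\big]\\
&+\big[h(\lambda\beta_0+\mathbf g(z))-h(\lambda\beta_0)\big]-\big[h(\lambda\beta_0+\eps+\mathbf g(z))-h(\lambda\beta_0+\eps)\big],
\end{align*}
where $\beta_0\in\{0,1\}$ is, as in the definition of $F$, the constant of Step 1.

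Since $\int(z-x)\dd\bar\pi=0$, the first bracket has the same integral as $\Rc(\beta_\eps e_1,z-x)$. This integral is at most $C\Delta^{\bar q}$ by Lemma \ref{lem:Cost}-(c). Indeed $\beta_\eps=\eps\leq\Delta$ if $p>2$, while $\beta_\eps\geq\lambda=c_0/8$ if $p<2$. The second line vanishes outside the gates, and its integral is $-n\lambda^{p+1}\big(F(\eps/\lambda)-F(0)\big)$. By \eqref{eq:Fprime}, this is at most $-cn\eps U_\eps$. In view of \eqref{eq:Param}, we obtain for small $\eps$
\[
\int\Dc_\eps\dd\bar\pi\leq-cn\eps U_\eps .
\]

Write $\gamma_\eps=(\Id\times S_\eps)_\#\pi$. By optimality $\int\Dc_\eps\dd\pi\leq\int\Dc_\eps\dd\bar\pi$, so \eqref{eq:Dual} and \eqref{eq:Param} give
\[
\int|x-z|\dd\pi(x,z)\geq cn\eps\eta^{1-\sigma}\geq c\eps^{\alpha'} .
\]
For all $x,z,x'\in\Sigma$ we have $|x-x'|+|S_\eps(z)-S_0(x')|\geq\tfrac12|x-z|-\eps$. The distance from $(x,S_\eps(z))$ to $\supp\gamma_0$ is thus at least $\tfrac14|x-z|-\eps$. As $\alpha'<1$, integrating with respect to $\pi$ concludes the proof.
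\end{proof}

\begin{proof}[Proof (of Theorem \ref{thm:Sharp})]
For $p=2$ any pair of measures will do, since $W_1(\gamma(0),\gamma(t))\geq W_1(\nu(0),\nu(t))=t$. Let $p\neq2$, and choose $\alpha_k\in(\theta,1)$ with $\alpha_k\to\theta$. For $k\geq1$, set $r_k:=10^{-k-1}$ and $z_k:=10r_ke_2$. Proposition \ref{prop:Block}, applied with $\alpha_k$ and $B(z_k,r_k)$, provides a number $\eps_k\leq r_k$ and measures $\mu_k,\nu_k$. Let $\mu^0:=\sum_k\mu_k$ and $\nu^0:=\sum_k\nu_k$. Their common mass is at most $1$, so normalising it at the end will only improve the lower bound.

Fix $l\geq1$ and $t\in[0,r_l]$. The measure $\mu_l$ and the translate of $\nu_l$ by $te_1$ are supported in $B(z_l,2r_l)$. The corresponding measures with indices larger than $l$ are supported in $B(0,2.1\,r_l)$. Both balls have diameter less than $5r_l$, and their distance is larger than $5r_l$. Consider an optimal plan between the sums of the measures with indices at least $l$. If it moved some mass from one ball to the other, it would also move some in the opposite direction, and this contradicts cyclical monotonicity.

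By induction on $l$, the plan $\gamma(0)$ is the sum of the optimal plans of all the pairs $(\mu_l,\nu_l)$. In the same way, $\gamma(\eps_k)$ dominates the optimal plan between $\mu_k$ and the translate of $\nu_k$. On the support of the latter, the distance to $\supp\gamma(0)$ is attained in the $k$-th piece, which is within distance $3\sqrt2\,r_k<5r_k$. Testing with the $1$-Lipschitz function $\dist(\cdot,\supp\gamma(0))$, we conclude that $W_1(\gamma(0),\gamma(\eps_k))\geq\eps_k^{\alpha_k}$ for all $k$.
\end{proof}

\begin{rmk}[Remaining cases]
We do not know whether the logarithm in \eqref{eq:Holder} is needed when $d=2$ and $p>4$. If $p>2d$ and $\nu^0\in\Pc_c(\R^d)$ is arbitrary, then \eqref{eq:Static1} still gives the exponent $2/p$, but we have not determined the best exponent in that class.
\end{rmk}

\section{Application to Superposition Measures}
\label{sec:Appli}

We now return to the problem of representing the optimal plans by a measure on paths. In this section $p\in[1,+\infty)$.

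\begin{Def}[Optimal superposition measures]
A \textnormal{$p$-optimal superposition measure} for $(\mu(\cdot),\nu(\cdot))$ is the law $\Beta$ of a process $(X_t,Y_t)_{t\in[0,1]}$ in $\R^{2d}$, with right-continuous paths having left limits, such that the law of $(X_t,Y_t)$ belongs to $\Gamma_o(\mu(t),\nu(t))$ for every $t\in[0,1]$. The \textnormal{length} of $\Beta$ is the expected total variation of $t\mapsto(X_t,Y_t)$.
\end{Def}

The coupling described in \cite[Lemma 1]{BF} would produce such a measure, with paths which are characteristics of $v$ and $w$. The following elementary example, which may well be known, excludes continuous paths of any kind.

\begin{prop}[Jumps cannot be avoided]
\label{prop:Jumps}
Let $\mu^0=\nu^0$ be uniform on $B(e_1,\tfrac12)\cup B(-e_1,\tfrac12)$, and let $v\equiv0$ and $w(x):=\pi(x_1e_2-x_2e_1)$. Then for every $p\in[1,+\infty)$, no $p$-optimal superposition measure is concentrated on continuous paths.
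\end{prop}

\begin{proof}
The flow $\Psi_t$ is a rotation of angle $\pi t$, so that $\mu(0)=\nu(0)$ and $\mu(1)=\nu(1)$. Optimality forces $X_0=Y_0$ and $X_1=Y_1$ almost surely. If the paths are continuous, then $X_t$ and $\Psi_t^{-1}(Y_t)$ stay in $\supp\mu^0$ at all times, and hence in the ball containing $X_0$. As $\Psi_1$ exchanges the two balls, we get $X_1\neq Y_1$, a contradiction.
\end{proof}

\begin{rmk}[On the estimates of \cite{BF}]
\label{rmk:BF}
In \cite{BF}, Lemma 1 serves to prove the Gr\"onwall estimate of Proposition 2 and the first step of the Relaxation theorem. In both places it is enough to take a coupling which is optimal at time $0$. The computations then apply to the cost of this coupling at time $t$, which is an upper bound for $W_p^p(\mu(t),\nu(t))$. These two estimates are therefore unaffected.
\end{rmk}

\begin{thm}[Superposition measures of finite length]
\label{thm:Superposition}
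Let $d\geq2$.
\begin{enumerate}
\item[\textnormal{(a)}] Assume \textnormal{\textbf{(CL)}} and $\mu^0\leq M\Lc^d$, with $\nu^0\in\Pc_c(\R^d)$ arbitrary. Then there exists a $2$-optimal superposition measure such that $X_t=\Phi_t(X_0)$ for all $t$, and whose length is at most $C\Lambda(0,1)$. The constant $C$ depends only on $d,R,M$ and $\Lambda(0,1)$.
\item[\textnormal{(b)}] For every $p\in[1,+\infty)\setminus\{2\}$, there exist data satisfying \textnormal{\textbf{(CL)}} which admit no $p$-optimal superposition measure of finite length. One can take $\mu^0,\nu^0$ with bounded densities, $v\equiv0$ and $w(t,x)=\dot u(t)w_0(x)$, where $|\dot u|\leq1$ and $w_0$ generates translations if $p>1$, and rotations if $p=1$.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Step 1: Proof of (a).} On the probability space $(\R^d,\mu^0)$, set $X_t:=\Phi_t$ and $\tilde Y_t:=T_t\circ\Phi_t$. By Theorem \ref{thm:Holder}, we have $\|\tilde Y_t-\tilde Y_s\|_{L^1(\mu^0)}\leq C\Lambda(s,t)$. By monotone convergence, the variation of $\tilde Y$ over the dyadic times has expectation at most $C\Lambda(0,1)$. Hence, almost surely, the right limit $Y_t$ of $\tilde Y$ along dyadic times exists for every $t<1$. We set $Y_1:=\tilde Y_1$. The paths of $Y$ are right-continuous, and their variation does not exceed the dyadic variation of $\tilde Y$. Since $t\mapsto\tilde Y_t$ is continuous in $L^1(\mu^0)$, we have $Y_t=\tilde Y_t$ almost surely for each $t$. Thus $(X_t,Y_t)$ has law $\gamma(t)$. The variation of $X$ is bounded by \eqref{eq:Flow}.

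\medskip\noindent\textbf{Step 2: Reduction of (b).} Let $\nu_u$ be the image of $\nu^0$ under the flow of $w_0$ at time $u$, and set
\[
\rho(u):=\inf\big\{W_1(\gamma,\gamma')~\text{s.t.}~\gamma\in\Gamma_o(\mu^0,\nu^0),\ \gamma'\in\Gamma_o(\mu^0,\nu_u)\big\}.
\]
It is enough to find data for which
\begin{equation}
\label{eq:NotLip}
\limsup_{u\to0^+}\rho(u)/u=+\infty .
\end{equation}
Indeed, choose then $u_k\in(0,2^{-k-1}]$ with $\rho(u_k)\geq2^ku_k$. On the interval $[2^{-k},2^{1-k}]$, let $u(\cdot)$ make $N_k:=\lfloor2^{-k-1}/u_k\rfloor$ round trips between $0$ and $u_k$ at unit speed, and rest at $0$ afterwards. Then $\nu(t)=\nu_{u(t)}$. Under any $p$-optimal superposition measure, the expected variation on this interval is at least $2N_k\rho(u_k)\geq\tfrac12$. The length is therefore infinite.

For $p\in(1,+\infty)\setminus\{2\}$ we have $\theta<1$, and \eqref{eq:NotLip} follows from Theorem \ref{thm:Sharp} with $w_0\equiv e_1$.

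\medskip\noindent\textbf{Step 3: The case $p=1$.} We use cylindrical coordinates $(r,\vartheta,x'')$ with $x''\in\R^{d-2}$, and the field $w_0(x):=x_1e_2-x_2e_1$. Let $\mathcal A:=\bigcup_{j\geq1}[4^{-j},2\cdot4^{-j}]\subset\R/2\pi\mathbb Z$. Under $\mu^0$, let $(\vartheta,x'')$ be uniform on $\R/2\pi\mathbb Z\times[0,1]^{d-2}$. Conditionally on $(\vartheta,x'')$, let $r$ be uniform on $[1,2]$ if $\vartheta\in\mathcal A$, and on $[3,4]$ otherwise. Let $\nu^0$ be the image of $\mu^0$ under $r\mapsto r+4$.

On the supports, we have $|x-y|\geq r(y)-r(x)$, with equality exactly when $x$ and $y$ share the coordinates $(\vartheta,x'')$. These coordinates have the same law under $\mu^0$ and $\nu_u$, so every $1$-optimal plan preserves them. Let $\chi$ be a $1$-Lipschitz function equal to $1$ on $[1,2]$ and to $0$ on $[3,4]$. For every $\gamma'\in\Gamma_o(\mu^0,\nu_u)$, we then have
\[
\int\big|\chi(r(x))-\chi(r(y)-4)\big|\dd\gamma'(x,y)=\frac{|\mathcal A\,\triangle\,(\mathcal A+u)|}{2\pi}.
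\]
The right-hand side vanishes at $u=0$, and is at least $ju/2\pi$ when $0<u\leq4^{-j}$. As the integrand is Lipschitz, \eqref{eq:NotLip} follows.
\end{proof}

\begin{rmk}[The density bound in (a)]
The assumption $\mu^0\leq M\Lc^d$ cannot be weakened to an $L^r$ bound with $r<+\infty$. Let $\mu^0$ have a density proportional to $\log(1/|x_1|)$ on $[-1,1]^d$. Let $\nu_u$ be uniform on the two points $\pm n_u$, where $n_u:=e_1\cos u+e_2\sin u$. The $2$-optimal map is $x\mapsto\mathrm{sign}\langle x,n_u\rangle\,n_u$. For small $u\geq0$, the integral of $x_2y_1$ against the optimal plan equals
\[
2\cos u\int_{\{x_1x_2<0,\ |x_1|<|x_2|\tan u\}}|x_2|\dd\mu^0(x).
\]
This vanishes at $u=0$ and is at least $cu\log(1/u)$ for small $u>0$. Hence \eqref{eq:NotLip} holds with $p=2$.
\end{rmk}

\begin{rmk}[Differential inclusions]
Consider a differential inclusion satisfying hypotheses \textnormal{\textbf{(DI)}} of \cite{BF}. By \cite[Proposition 3]{BF}, its solutions from a given datum are driven by selections satisfying \textnormal{\textbf{(CL)}}, with common functions $m$ and $l_K$. Theorems \ref{thm:Holder} and \ref{thm:Superposition}-\textnormal{(a)} thus hold, under their density assumptions, with one constant for the whole solution set. For $p>1$, the curve $\nu(\cdot)$ in Theorem \ref{thm:Superposition}-\textnormal{(b)} solves the inclusion whose admissible velocities are the three constant fields $-e_1$, $0$ and $e_1$.
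\end{rmk}

\appendix
\section{Proofs of Lemma \ref{lem:Osc} and Lemma \ref{lem:Coercive}}
\label{app}

Both proofs rely on the following observation. Let $H$ be a matrix of some size in the sense of Lemma \ref{lem:Cost}, with smallest eigenvalue $\lambda_H$, so that $|H|\leq\kappa\lambda_H$. If $|e|=1$ and $\xi\in B(re,r/2\kappa)$, then
\begin{equation}
\label{eq:Cone}
\langle\xi,He\rangle\geq\tfrac12\lambda_Hr\qquad\text{and}\qquad|H\xi|\leq2\kappa\lambda_Hr .
\end{equation}
Cone arguments of this kind are used for $p\geq2$ in \cite{GM}.

\begin{proof}[Proof (of Lemma \ref{lem:Osc})]
Since $\omega_r\leq2R$, we may assume that $r\leq1$.

\medskip\noindent\textbf{Step 1: $T$ has bounded variation.} For $\tau>0$ and $x\in\R^d$, let $\pi_x^\tau$ be the probability measure proportional to $e^{-(h(x-y)-\psi(y))/\tau}\dd\nu(y)$. Its barycentre $T^\tau(x)$ is a $C^1$ function of $x$, bounded by $R$, and
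\[
DT^\tau(x)=\frac1{2\tau}\iint(y-y')\otimes\big(\nabla h(x-y')-\nabla h(x-y)\big)\dd\pi_x^\tau(y)\dd\pi_x^\tau(y').
\]
By Lemma \ref{lem:Cost}-(a), the norm of the integrand is at most $\kappa$ times its trace. Thus $|DT^\tau|\leq\kappa\Div T^\tau$, and the divergence theorem gives
\[
\int_{B(0,R+3)}|DT^\tau|\dd x\leq C(p,d,R).
\]
For $x\in E$, the point $T(x)$ is the only zero of the continuous function $G(x,\cdot)$ on $\supp\nu$. Hence $T^\tau(x)\to T(x)$ as $\tau\to0$. By dominated convergence and lower semicontinuity of the total variation, $|DT|(B^\circ(0,R+3))\leq C$.

\medskip\noindent\textbf{Step 2: Oscillation and averages.} Let $x\in K$, $z\in E\cap B^\circ(x,r)$ and $\bar y\in\R^d$. Write $T(z)-\bar y=\ell e$ with $\ell\geq0$ and $|e|=1$. For $z'\in E\cap B(z+re,r/2\kappa)$, identity \eqref{eq:Cross} and \eqref{eq:Cone} give
\[
0\leq G(z,T(z'))+G(z',T(z))=\big\langle z'-z,H(T(z')-T(z))\big\rangle\leq\lambda_Hr\big(2\kappa|T(z')-\bar y|-\tfrac12\ell\big).
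\]
Hence $|T(z)-\bar y|\leq4\kappa|T(z')-\bar y|$. We average over $z'$, and take for $\bar y$ the mean of $T$ on $B^\circ(x,3r)$. Poincar\'e's inequality then yields
\[
\omega_r(x)\leq Cr^{-d}\int_{B^\circ(x,3r)}|T-\bar y|\dd z'\leq Cr^{1-d}\,|DT|\big(B^\circ(x,3r)\big).
\]
Integrating over $x\in K$ and using Fubini's theorem together with Step 1 proves the lemma.
\end{proof}

\begin{proof}[Proof (of Lemma \ref{lem:Coercive})]
Write $y-T(x)=\ell e$ with $\ell\geq0$ and $|e|=1$, and set $D:=|x-y|+|x-T(x)|\geq\ell$. We prove \eqref{eq:Coercive} with $C=4\kappa$, so we may assume that $\ell>4\kappa\omega_{2r}(x)$. Choose $z\in E\cap B(x+re,r/2\kappa)$ and set $y':=T(z)$. Then $|y'-T(x)|\leq\omega_{2r}(x)\leq D/4$, so that $\diam\{x,z,y,y'\}\asymp r+D$. Since $G\geq0$ and $G(z,y')=0$, we deduce from \eqref{eq:Cross} and \eqref{eq:Cone} that
\begin{align*}
G(x,y)&\geq G(x,y)+G(z,y')-G(z,y)-G(x,y')\\
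&=\langle z-x,H(y-y')\rangle\geq\tfrac12\lambda_Hr\big(\ell-4\kappa\omega_{2r}(x)\big).
\end{align*}
As $\lambda_H\geq c(r+D)^{p-2}$, this is \eqref{eq:Coercive}.
\end{proof}

{\footnotesize
\begin{thebibliography}{99}

\bibitem{ACDF} L.~Ambrosio, M.~Colombo, G.~De Philippis and A.~Figalli. Existence of Eulerian solutions to the semigeostrophic equations in physical space: the 2-dimensional periodic case. \textit{Comm. Partial Differential Equations}, 37, 2012.

\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \textit{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.

\bibitem{Assouad} P.~Assouad. Plongements lipschitziens dans $\R^n$. \textit{Bull. Soc. Math. France}, 111:429--448, 1983.

\bibitem{BF} B.~Bonnet and H.~Frankowska. Differential inclusions in Wasserstein spaces: the Cauchy-Lipschitz framework. \textit{J. Differential Equations}, 271:594--637, 2021. Statements are quoted from arXiv:2007.08906.

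\bibitem{BWF} B.~Bonnet-Weill and H.~Frankowska. Carath\'eodory theory and a priori estimates for continuity inclusions in the space of probability measures. arXiv:2302.00963.

\bibitem{CDK} F.-U.~Caja-Lopez, M.~G.~Delgadino and J.~Kitagawa. Stability of optimal transport maps and second variation of the 2-Monge-Kantorovich distance. arXiv:2605.24232.

\bibitem{CDM} G.~Carlier, A.~Delalande and Q.~M\'erigot. Quantitative stability of the pushforward operation by an optimal transport map. \textit{Found. Comput. Math.}, 25, 2025.

\bibitem{DM} A.~Delalande and Q.~M\'erigot. Quantitative stability of optimal transport maps under variations of the target measure. \textit{Duke Math. J.}, 172, 2023.

\bibitem{Ford0} W.~Ford. Quantitative stability in discrete optimal transport. arXiv:2510.17407.

\bibitem{Ford} W.~Ford. Quantitative stability, coercivity and uniqueness of optimal transport plans. arXiv:2609.35574.

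\bibitem{Gigli} N.~Gigli. On H\"older continuity-in-time of the optimal transport map towards measures along a curve. \textit{Proc. Edinb. Math. Soc.}, 54:401--409, 2011.

\bibitem{GM} C.~E.~Guti\'errez and A.~Montanari. Fine properties of monotone maps arising in optimal transport for non-quadratic costs. arXiv:2208.00193.

\bibitem{LN} W.~Li and R.~H.~Nochetto. Quantitative stability and error estimates for optimal transport plans. arXiv:2004.05299.

\bibitem{Loeper} G.~Loeper. On the regularity of the polar factorization for time dependent maps. \textit{Calc. Var. Partial Differential Equations}, 22:343--374, 2005.

\bibitem{MT} O.~Mischler and D.~Trevisan. Quantitative stability in optimal transport for general power costs. Preprint, 2024.

\bibitem{OAI} OpenAI. Sharp one-third stability of Brenier maps. Preprint, github.com/openai/math, 2026.

\bibitem{OTAM} F.~Santambrogio. \textit{Optimal Transport for Applied Mathematicians}. Birkh\"auser, 2015.

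\bibitem{WW} S.~Wang and X.~Wang. Quantitative stability of optimal transport via regularization. arXiv:2610.09640.

\bibitem{Whitney} H.~Whitney. A function not constant on a connected set of critical points. \textit{Duke Math. J.}, 1:514--517, 1935.

\end{thebibliography}
}

\end{document}
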